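\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Selecting a Match: Tight Loss Bounds at Every Arrival Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many participants does a dynamic matching market need in order to work well? We study this question in the model of Agarwal, Cole and Tao, in which $n$ agents with uniformly random values arrive in each step, live for $T$ steps, and receive random proposals. They showed that the optimal loss per agent is $\Theta(T\sqrt T)$, provided that $n$ is at least a large multiple of $T^3\log^3 n$ and the market runs for polynomially many steps.

We determine the order of the optimal loss for every arrival rate. For all $n\ge1$, all $T$ above an absolute constant, and all horizons of at least $2T$ steps, it is
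\[
\Theta\Big(T\sqrt T\cdot\sqrt{1+(\log T)/n}\Big),
\]
in expectation and with high probability. Thus $n=\Omega(\log T)$ is necessary and sufficient for a loss of $O(T\sqrt T)$.

The strategy attaining this bound uses the record of past arrivals. We also give a simple rule that uses only the date and the values and ages of the two agents. When $T\ge1024$ is a power of $4$, it achieves the earlier bound of $11T\sqrt T$ as soon as $n\ge16(\log_2T)^2$.
\end{abstract}

\section{Introduction}

When is a market large enough for its participants to find suitable partners quickly? Someone looking for a job or a spouse can be held up in two ways. A suitable partner may be present, but hard to find among all the others. Or the suitable partners may have run out, because, by chance, fewer of them arrived than competitors. The first difficulty is one of search, and when proposals are random it persists however large the market becomes. The second is one of imbalance, and it fades as the market grows.

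Agarwal, Cole and Tao~\cite{ACT21} introduced a discrete model that has both features. In each step $n$ agents arrive, with values in $[T,2T)$ and lifetimes of $T$ steps. Losses are measured against an immediate match to a partner of equal value. For large markets, they proved that all strategies lose at least $T\sqrt T/20$ per agent, and that a particular strategy loses at most $11T\sqrt T$. To control the imbalances, their upper bound requires more than $10^{18}T^3$ arrivals per step, although their simulations indicated that far smaller markets behave similarly. This leaves the following question.

\begin{center}
How does the best achievable loss depend on the arrival rate?
\end{center}

We answer it up to constant factors, for all sufficiently large $T$. Search costs order $T\sqrt T$ per agent, imbalance costs order $T\sqrt{T(\log T)/n}$, and the optimal loss has the order of the larger of the two. In particular, logarithmically many arrivals per step are as good, up to a constant, as arbitrarily many.

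Our upper bounds treat the two difficulties separately. We sort the agents into classes whose imbalances are determined by the arrivals, regardless of which proposals occur. One inequality then bounds the time-averaged population in terms of these imbalances and the number of classes. Nothing has to hold at every step, and so no upper limit on the horizon is needed.

We give two strategies of this form. The \emph{flow strategy} is optimal up to a constant for every $n$, and requires the past arrivals to be public. The \emph{square strategy} needs no information about the rest of the market and, for $T$ a large power of $4$, is optimal up to a constant once $n=\Omega(\log^2T)$. Unlike the strategy of~\cite{ACT21}, it uses the current date. As in that paper, the objective is the collective loss, and the strategies are not claimed to be equilibria.

\paragraph{Roadmap} Section~\ref{sec:model} recalls the model, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:prelim} collects some tools. The lower bound is proved in Section~\ref{sec:lower} and the two upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:open} lists remaining questions. One standard proof and one calculation appear in the appendix.

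\subsection{Related Work}

The closest work is~\cite{ACT21}, and we know of no later improvement to its bounds. Two of its ideas are reused here. Its lower bound counts the proposals between agents of similar value, which we refine in Section~\ref{sec:search}. Its population bound observes that matches are scarcest when the population is spread evenly over the groups that match internally, which is the convexity behind Lemma~\ref{lem:pop}. Much of the economic literature on search, for example Burdett and Coles~\cite{BC97}, assumes a continuum of agents, so that random imbalances do not arise.

A second line of work concerns matching random points in the plane. The logarithm in our bound comes from the theorem of Ajtai, Koml\'os and Tusn\'ady~\cite{AKT84}. Shor~\cite{Shor86} applied planar matching to online bin packing by taking time as one coordinate, and we do likewise. The square strategy adapts the classical device of matching within small cells and passing the leftovers to larger ones; see Dudley~\cite{Dud69}. The flow strategy bounds a matching cost by the energy of a flow, as do Ambrosio, Stra and Trevisan~\cite{AST19}. The flow we use is a version of the P\'olya urn flow of Levin and Peres~\cite{LP10}.

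A third line of work lets a platform choose the pairs. In matching with delays~\cite{EKW16,ACK17}, the platform pays for distance and for waiting; matching two requests once a path between them has been paid for is an idea used in~\cite{ACK17}. Kanoria~\cite{Kan21,Kan26} studies dynamic matching of randomly located supply and demand, including on the line. One step of the flow strategy solves a problem of this general type. In our setting, however, nobody controls who meets whom, and the pairs computed in that step serve only to keep the classes balanced.

\section{The Model}\label{sec:model}

The model is that of~\cite{ACT21}. In each step $t=0,1,2,\dots$, first $n$ agents enter a pool. Agent $i$ has a birth step $b_i$, a value $v_i$ uniform on $\{T,\dots,2T-1\}$, and a sign $\sigma_i$ uniform on $\{+1,-1\}$, with $+1$ for men and $-1$ for women. All values and signs are independent. Next, a uniformly random maximum matching between the men and women in the pool is proposed. A pair is matched, and leaves, if both members accept. The age of $i$ in step $t$ is $t-b_i$. An agent who is still unmatched after step $b_i+T-1$ \emph{expires}, and leaves with utility $0$.

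For a pair $i,j$ we write $d=|v_i-v_j|$ for the \emph{gap} and $A$ for the larger of the two ages. If they match, $i$ obtains utility $v_j(T-A)$.

\paragraph{The Loss} An agent's loss is $(v_iT-\text{utility of }i)^+$. Fix a horizon $\tau\ge2T$; sums over $t$ always range over $0\le t<\tau$. Let $D$ be the number of agents who leave during these steps, $\Lambda$ their total loss, and $L=\Lambda/D$ the \emph{average loss}. Everyone born by step $\tau-T$ leaves within the horizon, so
\[
n\tau/2\le n(\tau-T)\le D\le n\tau .
\]

\section{Results}\label{sec:results}

The lower bound applies to arbitrary strategies. They may be randomized and coordinated, and may even depend on future arrivals, though not on future pairings.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_0,T_0>0$ with the following property. Suppose $n\ge1$, $T\ge T_0$ and $\tau\ge2T$. Under any strategies, with probability at least $1-2e^{-c(n+\ln T)\tau/T}$,
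\[
L\ge c\,T\sqrt T\sqrt{1+(\ln T)/n}.
\]
If $n\ge C_0\ln T$, the right side can be replaced by $T\sqrt T/6$, and if in addition $\tau\ge6T$, by $T\sqrt T/3$.
\end{theorem}

The flow strategy, whose decisions depend only on the arrivals so far, matches this bound.

\begin{theorem}\label{thm:flow}
There is an absolute constant $C$ with the following property. Suppose $n\ge1$, $T\ge2$ and $\tau\ge2T$. Under the flow strategy, the bound
\[
L\le C\,T\sqrt T\sqrt{1+(\ln T)/n}
\]
holds in expectation, and also with probability at least $1-2e^{-(n+\ln T)\tau/(24T)}$.
\end{theorem}

We may take $T_0$ so large that the probability in Theorem~\ref{thm:lower} is at least $1/2$. The two theorems then also determine the optimal expected loss up to a constant factor.

For the square strategy we give explicit constants. Here we adopt the convention of~\cite{ACT21} that $T$ is a power of $4$.

\begin{theorem}\label{thm:square}
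Suppose $T\ge1024$ is a power of $4$, $n\ge1$, $\tau\ge2T$ and $0<\eps\le1$. Under the square strategy, with probability at least $1-3e^{-\eps^2n\tau/(5T)}$,
\[
L\le\Big(4+\frac{66}{\sqrt T}+\frac{10\log_2T}{\sqrt n}+23\eps\Big)T\sqrt T .
\]
In particular, if $n\ge16(\log_2T)^2$, then $L\le11T\sqrt T$ with probability at least $1-3e^{-n\tau/(500T)}$.
\end{theorem}

For comparison, Theorem 3.2 of~\cite{ACT21} gives $L\le11T\sqrt T$ with probability $1-n^{-\gamma}$, for $\gamma\ge1$, assuming $T\ge676$, $2T\le\tau\le n^\gamma$ and
\[
n\ge\big(3654+2436e^{12}+546(e^{12}+1)\gamma\big)^2(3\gamma+4)\,T^3(\log_2n)^2\ln n .
\]
For $T$ a power of $4$, these assumptions imply those of Theorem~\ref{thm:square}, and our failure probability is then smaller. At $T=1024$, the required arrival rate falls from over $10^{32}$ to $1600$.

\section{Preliminaries}\label{sec:prelim}

We begin by expressing losses in terms of gaps and ages.

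\begin{lemma}\label{lem:loss}
The combined loss of a matched pair lies between $T(A+\max\{d,A\})$ and $T(d+4A)$. The loss of an agent who expires lies between $T^2$ and $2T^2$.
\end{lemma}
\begin{proof}
If $v_i\ge v_j$, then $i$ loses $Td+v_jA$ and $j$ loses $(v_iA-Td)^+$. An agent $i$ who expires loses $v_iT$. Now use $T\le v_i,v_j<2T$.
\end{proof}

Just before the pairing in step $t$, let $P_t$ be the population and $R_t$ the size of its larger side. Let $\mathcal F_t$ consist of the history up to this moment together with all arrivals, past and future. The next lemma is a standard type of bound for random permutations (compare~\cite{Cha07}). Appendix~\ref{app:prelim} proves it by the size-bias method of~\cite{GG11}.

\begin{lemma}\label{lem:mgf}
In each step $t$, give every man--woman pair $i,j$ in the pool an $\mathcal F_t$-measurable score $g_{ij}\in[0,1]$. Let $G_t$ be the total score of the proposed pairs, and let $\mu_t=\sum_{i,j}g_{ij}/R_t$. Then for every real $\theta$,
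\[
\E\exp\Big(\theta\sum_tG_t-\frac{e^{2\theta}-1}{2}\sum_t\mu_t\Big)\le1 .
\]
\end{lemma}

We also use two published results.

\paragraph{Bounded Differences~\cite{McD89}} Let $Z$ be a function of at most $M$ independent random variables, and suppose that changing any one of them changes $Z$ by at most $\ell$. For $z>0$, each of the events $Z\ge\E Z+z$ and $Z\le\E Z-z$ has probability at most $\exp(-2z^2/(M\ell^2))$. Unless stated otherwise, the variables will be the pairs $(v_i,\sigma_i)$.

\paragraph{Planar Matching~\cite{AKT84}} There is a constant $c_0>0$ such that, for all large $m$, the shortest perfect matching between two independent samples of $m$ uniform points in the unit square has expected total Euclidean length at least $c_0\sqrt{m\ln m}$.

\section{Lower Bound on the Loss at Every Arrival Rate}\label{sec:lower}

Set $C_0=10^5$. When $n\ge C_0\ln T$, we show that good proposals are too rare. When $n\le C_0\ln T$, we show that the agents could not be paired well even in hindsight. Throughout this section $T\ge T_0$, a sufficiently large constant.

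\subsection{The Cost of Search}\label{sec:search}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $n\ge C_0\ln T$]
Let $y=2\sqrt{T/3}$. Give a pair with gap $d$, in which the woman has age $a$, the score
\[
g(d,a)=\Big(1-\frac{a+\max\{d,a\}}{y}\Big)^+ .
\]
By Lemma~\ref{lem:loss}, a matched pair with score $g$ loses at least $Ty(1-g)$, and an agent who expires loses at least $Ty/2$. Therefore
\begin{equation}\label{eq:score}
\Lambda\ge Ty\Big(\frac D2-\sum_tG_t\Big).
\end{equation}

We bound the expected scores by a function of the arrivals alone. For a value $v$, let $Z_{v,t}$ be the sum of $g(|v-v_j|,t-b_j)$ over all women $j$ born by step $t$, whether or not they are still present. Let $Z_t=\max_vZ_{v,t}$. The pool contains at most $R_t$ men, so $\mu_t\le Z_t$.

The score vanishes for $a\ge y/2$. For $a<y/2$,
\[
\sum_{\delta\in\mathbb Z}g(|\delta|,a)\le1+\int_{\mathbb R}g(|\delta|,a)\,d\delta=1+y-2a .
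\]
Summing over $a$ gives $\E Z_{v,t}\le\frac n{2T}\big(y^2/4+O(y)\big)\le0.168n$. As $Z_{v,t}$ is a sum of independent variables in $[0,1]$, we have $\E e^{\theta Z_{v,t}}\le\exp(0.168n(e^\theta-1))$ for $\theta>0$. With $\theta=0.01$, Jensen's inequality yields
\[
\E Z_t\le\frac1\theta\ln\sum_v\E e^{\theta Z_{v,t}}\le100\ln T+0.169n\le0.17n .
\]

One agent affects at most $y/2+1\le\sqrt T$ of the $Z_t$, each by at most $1$. By bounded differences, $\sum_tZ_t\le0.172n\tau$ except with probability $e^{-\Omega(n\tau/T)}$. By Lemma~\ref{lem:mgf} with $\theta=0.01$ and Markov's inequality,
\[
\Pr\Big[\sum_tG_t\ge0.175n\tau\text{ and }\sum_t\mu_t\le0.172n\tau\Big]\le e^{-10^{-5}n\tau}.
\]
Outside these two events, \eqref{eq:score} gives
\[
L\ge\frac{T\sqrt T}{\sqrt3}\Big(1-\frac{0.35\,\tau}{\tau-T}\Big).
\]
This exceeds $T\sqrt T/6$ for $\tau\ge2T$, and $T\sqrt T/3$ for $\tau\ge6T$. Since $n+\ln T\le2n$, the theorem follows in this case.
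\end{proof}

\subsection{The Cost of Imbalance}

Let $H=\lfloor T/2\rfloor$. A \emph{window} is a set of $H$ consecutive steps in $[0,\tau-T]$; there are at least $\tau/4$ windows. For a window $W$, let $\Psi(W)$ be the minimum, over partial matchings between the men and women born in $W$, of
\[
\sum_{\text{pairs }i,j}\big(|v_i-v_j|+|b_i-b_j|\big)+T\cdot(\text{number of unpaired agents}).
\]

\begin{lemma}\label{lem:window}
If $n\le C_0\ln T$, then $\E\Psi(W)=\Omega(T\sqrt{nT\ln T})$.
\end{lemma}
\begin{proof}
We may assume $W$ starts at step $0$. Let $M=nH$. Draw $M$ independent uniform points $(\xi,\eta)$ in the unit square, with independent uniform signs, and number them in increasing order of $\eta$. Turn point $k$ into an agent with value $T+\lfloor T\xi_k\rfloor$ and birth step $b_k=\lfloor(k-1)/n\rfloor$. These agents have the correct joint distribution. The order statistic $\eta_k$ has mean $k/(M+1)$ and variance at most $1/(4M)$, and $Hk/(M+1)\in[b_k,b_k+1]$. So $\delta_k=|H\eta_k-b_k|$ has mean at most $1+H/(2\sqrt M)$.

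Add fresh uniform points to the smaller side until the sides have a common size $m\ge M/2$. Given the numbers of men and women, the two sides are independent uniform samples. Take a partial matching attaining $\Psi(W)$, complete it arbitrarily, and multiply all Euclidean lengths by $H$. An original pair now has length at most $|v_i-v_j|+1+|b_i-b_j|+\delta_i+\delta_j$. An added pair has length at most $\sqrt2H\le T$, and it contains a previously unpaired agent. The planar matching bound therefore gives
\[
c_0H\sqrt{(M/2)\ln(M/2)}\le\E\Psi(W)+2M+H\sqrt M/2 .
\]
For large $T$ we have $n\le H$, and hence $M\le H\sqrt M$. Since $M\ge H$, the last two terms are then at most half the left side, for $T$ large enough. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $n\le C_0\ln T$]
We bound each $\Psi(W)$ using the matches actually formed among the agents born in $W$. Consider a matched pair with a member born in some window. Both of its losses are counted in $\Lambda$, and $|b_i-b_j|\le A$. At most $T$ windows contain both births, and at most $2A$ contain exactly one. So the pair contributes at most $T(d+A)+2AT$ in all, which by Lemma~\ref{lem:loss} is at most twice its loss. An agent who expires contributes at most $T^2$. Hence, under any strategies,
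\[
\sum_W\Psi(W)\le2\Lambda .
\]

The left side depends only on the arrivals, and by Lemma~\ref{lem:window} its mean is $\Omega(\tau T\sqrt{nT\ln T})$. Changing one agent changes at most $H$ terms. Each changes by at most $2T$, because that agent's pair can be dissolved. By bounded differences with $\ell=T^2$, the sum is at least half its mean, except with probability $e^{-\Omega((\ln T)\tau/T)}$. In that case
\[
L\ge\frac{\Lambda}{n\tau}=\Omega\Big(T\sqrt T\sqrt{(\ln T)/n}\Big).
\]
Since $n+\ln T\le(1+C_0)\ln T$, the proof is complete.
\end{proof}

\section{Upper Bounds on the Loss when Using Class Strategies}\label{sec:upper}

In a \emph{class strategy}, before each pairing some of the agents in the pool are placed in disjoint classes, drawn from a fixed list. A proposal is accepted exactly when the two agents belong to the same class.

\paragraph{Outline of the proofs} Let $s_i$ be the number of steps agent $i$ spends in the pool within the horizon, so that $\sum_is_i=\sum_tP_t$. By Lemma~\ref{lem:loss}, a matched pair loses at most $T(d+4s_i+4s_j)$, and an agent who expires loses at most $2Ts_i$. It is thus enough to control the gaps and the average population. We first bound the population for a general class strategy. We then construct two systems of classes with small gaps and small imbalances, each with $O(\sqrt T)$ classes in use at a time.

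\subsection{Bounding the Population}

Just before the pairing in step $t$, let $u_t$ be the number of agents in no class. For a class $K$, let $q_{K,t}$ be the size of its smaller side, and let $x_{K,t}$ be its \emph{imbalance}, the absolute difference between the sizes of its sides.

Once the members of a class start to expire, its imbalance depends on the pairings. We avoid analyzing this period by giving extra weight to an earlier one. Deterministic weights $\omega_{K,t}$ are \emph{admissible} if each class $K$ is of one of two types, all unspecified weights being $0$.
\begin{itemize}
\item Type 1: $\omega_{K,t}=1$ in every step in which $K$ can be nonempty.
\item Type 2: there are steps $t_1<t_2\le t_3$ such that $K$ gains no members after the pairing in step $t_1$, and is empty from step $t_3$ on. Its weight is $1$ in the steps before $t_1$ in which it can be nonempty, and is $(t_3-t_1)/(t_2-t_1)$ for $t_1\le t<t_2$.
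\end{itemize}

\begin{lemma}\label{lem:pop}
Suppose a class strategy has admissible weights with $\sum_K\omega_{K,t}^2\le N$ for all $t$. Let
\[
X=\sum_t\Big(u_t+\sum_K\omega_{K,t}\,x_{K,t}\Big).
\]
Then $\E\sum_tP_t\le Nn\tau+3\E X$. Moreover, for $0<\eps\le1$, with probability at least $1-e^{-\eps^2n\tau/24}$,
\[
\sum_tP_t\le(1+\eps)Nn\tau+3X .
\]
\end{lemma}
\begin{proof}
Let $Y=\sum_t\sum_K\omega_{K,t}q_{K,t}$. A class has size $2q+x$, and its larger side has size $q+x$. For a Type 2 class, both quantities are nonincreasing from step $t_1$ on. So their sums over $[t_1,t_3)$ are at most their weighted sums over $[t_1,t_2)$. Weighting therefore cannot decrease their sums over $t<\tau$; if $\tau\le t_2$, this is simply because the weights involved are at least $1$. Consequently,
\begin{equation}\label{eq:cover}
\sum_tR_t\le Y+X\qquad\text{and}\qquad\sum_tP_t\le2Y+X .
\end{equation}

In Lemma~\ref{lem:mgf}, give score $1$ to pairs in the same class and $0$ to all others. Then $G_t$ is the number of matches in step $t$, so $\sum_tG_t\le n\tau/2$. Also $\mu_t\ge\sum_Kq_{K,t}^2/R_t$. Put $\mu=\sum_t\mu_t$. Two applications of the Cauchy--Schwarz inequality give
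\[
Y\le\sum_t\sqrt{NR_t\mu_t}\le\sqrt{N\mu(Y+X)} .
\]
This forces $Y\le N\mu+X$, for otherwise $Y^2>N\mu Y+XY\ge N\mu(Y+X)$. By \eqref{eq:cover},
\[
\sum_tP_t\le2N\mu+3X .
\]

Each man--woman pair is proposed with probability $1/R_t$, so $\E\mu=\E\sum_tG_t\le n\tau/2$. This proves the first claim. For the second, take $\theta=-\eps/4$ in Lemma~\ref{lem:mgf}. We have $(1-e^{-\eps/2})/2\ge(\eps/4)/(1+\eps/2)$ and $1+\eps\ge(1+\eps/2)(1+\eps/3)$. So if $\mu>(1+\eps)n\tau/2$, the exponent in that lemma is at least $\frac\eps4\cdot\frac\eps3\cdot\frac{n\tau}2$. Markov's inequality completes the proof.
\end{proof}

\subsection{The Square Strategy}

Let $T\ge1024$ be a power of $4$. Put $w=4\sqrt T$, $w_j=2^jw$ and $J=\frac12\log_2T-3$, so that $w_J=T/2$. For $0\le j\le J$, a \emph{level $j$ square} with \emph{index} $m\ge0$ is a set of (value, birth step) pairs of the form
\[
[T+kw_j,\,T+(k+1)w_j)\times[mw_j,\,(m+1)w_j),\qquad0\le k<T/w_j .
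\]
If $j<J$, this square \emph{closes} at the start of step $(m+2)w_j-w$. Level $J$ squares never close. The class of agent $i$ is the smallest square that contains $(v_i,b_i)$ and has not closed.

Thus agents consider wider ranges of partners as they age. Two agents can tell whether they share a class from their values, their ages and the date.

\subsubsection{Bounding the imbalance}

\begin{lemma}\label{lem:square}
The square strategy has admissible weights with $N=\sqrt T/2+16$ such that, with probability at least $1-e^{-2\eps^2n\tau/(9T)}$,
\[
X\le0.6\,\tau\sqrt{nT}\log_2T+\eps n\tau\sqrt T .
\]
\end{lemma}
\begin{proof}
A square of level $j\ge1$ and index $m$ gains members only when its subsquares of level $j-1$ close, namely in steps $(m+1)w_j-w$ and $(m+\frac32)w_j-w$. So for $j<J$ it can be nonempty only during
\[
\big[(m+1)w_j-w,\ (m+2)w_j-w\big),
\]
and this also holds for $j=0$. We make these squares Type 1, with weight $1$ in this period. In any step, at most $T/w_j$ squares of level $j<J$ have positive weight.

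A level $J$ square with index $m$ is of Type 2, with
\[
t_1=(m+\tfrac32)T/2,\qquad t_2=(m+2)T/2,\qquad t_3=(m+3)T/2 .
\]
It has weight $1$ for $T/4+w\le T/2$ steps, and then weight $3$ for $T/4$ steps. So in any step at most two such squares have weight $1$, and at most two have weight $3$. Hence
\[
\sum_K\omega_{K,t}^2\le\sum_{j<J}T/w_j+2+18=\sqrt T/2+16 .
\]

Every agent in the pool has a class, so $u_t=0$. For the analysis, we continue to assign squares, by the same rule, to agents who have left. Two agents who match are assigned a common square in every later step, and their signs cancel. Also, while a square has positive weight, nobody born in it has yet expired. Therefore, whenever $\omega_{K,t}>0$,
\[
x_{K,t}=\Big|\sum_{i\text{ assigned to }K\text{ in step }t}\sigma_i\Big| .
\]
In particular, $X$ is a function of the arrivals.

The assignment does not depend on the signs, and the expected number of agents born in a level $j$ square is $nw_j^2/T$. So $\E x_{K,t}\le w_j\sqrt{n/T}$. In each step, every level below $J$ contributes at most $\sqrt{nT}$ to $\E X$, and level $J$ contributes at most $4\sqrt{nT}$. As $\log_2T\ge10$,
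\[
\E X\le(J+4)\tau\sqrt{nT}\le0.6\,\tau\sqrt{nT}\log_2T .
\]
An agent is assigned to squares of positive weight for at most $T$ steps, and to a square of weight $3$ for at most $T/4$ of them. So changing one agent changes $X$ by at most $2\cdot3T/2=3T$. Bounded differences now gives the result.
\end{proof}

\subsubsection{Bounding the loss}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Let $\beta=\beta_0+\beta_1$, where
\[
\beta_0=\frac12+\frac{16}{\sqrt T}\le1,\qquad\beta_1=\frac{1.8\log_2T}{\sqrt n}+4\eps,
\]
and let $B=\beta\sqrt T$. Outside the failure events of Lemmas~\ref{lem:pop} and~\ref{lem:square}, we have $\sum_tP_t\le Bn\tau$.

Let $S$ be the sum of $s_i$ over the $D$ agents who leave, and let $\rho=n\tau-D$ be the number who remain. The $k$th youngest of those remaining has $s_i\ge k/n$. Thus
\[
S\le B(D+\rho)-\frac{\rho^2}{2n}\le BD+\frac{nB^2}{2},\qquad\text{and so}\qquad\frac SD\le B+\frac{B^2}{\tau}.
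\]

We turn to the gaps. Call the value ranges of the level $0$ squares \emph{columns}, and condition on all columns, signs and pairings. This determines who matches whom, and when. The positions of the values within their columns remain independent and uniform, since the strategy ignores them.

Consider a pair matched at level $j$, whose younger member has age $a$. If they share a column, then $d\le w$. Otherwise $j\ge1$, and the conditional mean of $d$ is the distance between the centers of their columns, which is at most $w_j-w$. Both of their level $j-1$ squares have closed, so $a\ge w_{j-1}-w$. In either case the conditional mean of $d$ is at most $w+2a$, and that of $d+4A$ is at most $w$ plus four times the total time the two agents spent in the pool.

There are at most $n\tau/2$ gaps. They are conditionally independent, and each lies in an interval of length $2w$. By bounded differences, their sum exceeds its conditional mean by $\eps n\tau\sqrt T$ with probability at most $e^{-\eps^2n\tau/16}$. Outside this event, Lemma~\ref{lem:loss} gives $\Lambda/T\le wD/2+4S+\eps n\tau\sqrt T$, and hence
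\begin{equation}\label{eq:beta}
\frac{L}{T\sqrt T}\le2+4\beta+\frac{2\beta^2}{\sqrt T}+2\eps .
\end{equation}
Each of the three failure probabilities is at most $e^{-\eps^2n\tau/(5T)}$. Appendix~\ref{app:calc} derives the stated bounds from \eqref{eq:beta}.
\end{proof}

\subsection{The Flow Strategy}

The square strategy pays separately for the imbalance at each of its $\Theta(\log T)$ levels. To replace this factor by $\sqrt{\log T}$, we let the imbalances at different scales cancel. We pair the arrivals virtually into \emph{twins}, and put the two twins into a class together. They need never meet: each may match any member of the other side of that class.

Let $T\ge2$ be arbitrary, and put $H=\lfloor T/2\rfloor$ and $r=\lceil\sqrt T\rceil$. Divide time into \emph{seasons} of $H$ steps. The agents born in each season are handled separately, and in the construction we measure time from the start of their season.

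\subsubsection{Constructing the classes}

\paragraph{The flow} Consider the grid of vertices $(k,h)$ with column $0\le k<3r$ and row $0\le h\le2r$. Row $2r$ is \emph{terminal}. Each nonterminal vertex has a \emph{down} edge to $(k,h+1)$ and, if $k<3r-1$, a \emph{right} edge to $(k+1,h)$. There are at most $12r^2$ edges. Agent $i$ is placed at
\[
(k_i,h_i)=\big(\lfloor(v_i-T)/r\rfloor,\ \lfloor b_i/r\rfloor\big),
\]
where both coordinates are less than $r$.

Define a flow $\phi_i$ as follows. For $1\le p\le2r-h_i$, in row $h_i+p-1$:
\begin{itemize}
\item the down edges from columns $k_i,\dots,k_i+p-1$ each carry $1/p$;
\item for $1\le l<p$, the right edge from column $k_i+l-1$ carries $l/(p(p-1))$.
\end{itemize}
All other edges carry $0$. Since $\frac1{p-1}-\frac1p=\frac1{p(p-1)}$, this is a unit flow from $(k_i,h_i)$ to the terminal row. The values listed for $p$ sum to at most $3/2$, and their squares sum to at most $2/p$. Therefore
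\begin{equation}\label{eq:norms}
\|\phi_i\|_1\le3r,\qquad\|\phi_i\|_2^2\le2(1+\ln(2r)).
\end{equation}

Let $F=\sum_i\sigma_i\phi_i$. Its net outflow at a nonterminal vertex is the sum of the signs of the agents there. Its values on the edges starting in rows up to $h$ depend only on the agents in those rows.

\paragraph{Rounding} Let $f(k,h)$ be the total of $F$ over the right edges from $(k,0),\dots,(k,h)$, with $f=0$ if $k\in\{-1,3r-1\}$ or $h=-1$. Let $\zeta(k,h)$ be the sum of the signs at these same vertices. On the right and down edges from $(k,h)$, the flow $F$ equals, respectively,
\[
f(k,h)-f(k,h-1)\qquad\text{and}\qquad\zeta(k,h)+f(k-1,h)-f(k,h).
\]
Define $\widetilde F$ by the same formulas with $\lfloor f\rfloor$ in place of $f$. This is an integer flow with the same net outflows at nonterminal vertices, and it differs from $F$ by less than $1$ on each edge. Its values on the edges starting in rows up to $h$ again depend only on the agents in those rows.

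\paragraph{Twins} Replace each edge by $|\widetilde F|$ parallel arcs, directed according to the sign of $\widetilde F$. At a nonterminal vertex, the men and incoming arcs together are as numerous as the women and outgoing arcs. Choose a bijection between these two sets by a fixed rule that looks only at this vertex.

Follow the bijections forward from a man, or backward from a woman. This traces a trail with no repeated arc, which ends either in the terminal row or at an agent of the other side. In the latter case, the two agents are twins. Let $\lambda_i$ be the number of arcs on the trail of $i$. An arc lies on the trails of at most two agents, so
\begin{equation}\label{eq:trails}
\sum_i\lambda_i\le2\|\widetilde F\|_1\le2\|F\|_1+24r^2 .
\end{equation}

\paragraph{Classes} The season has one class for each interval
\[
\big[T+k2^jr,\ T+(k+2)2^jr\big),\qquad1\le2^j\le2r,\quad0\le k<T/(2^jr).
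\]
There are at most $2r+\log_2r+2\le4r$ of these. For twins with gap $d$, take the least $j\ge0$ with $2^jr\ge d$, and take $k=\lfloor(v-T)/(2^jr)\rfloor$, where $v$ is the smaller of their values. The resulting interval contains both values, and has length at most $\max\{2r,4d\}$.

If $h^*$ is the largest row visited by their trail, both twins join this class at the start of step $\min\{(h^*+1)r,H\}$, and they stay in it until they leave the pool. All agents in rows up to $h^*$ have arrived by this step, so the trail can be computed from past arrivals. Both twins are still present, since they have rejected all proposals so far and $H\le T-1$. An agent with no twin never joins a class. This completes the definition of the flow strategy.

\begin{lemma}\label{lem:twin}
Agent $i$ spends at most $(\lambda_i+1)r$ steps in the pool without a class. If $i$ is matched, the gap is at most $4(\lambda_i+1)r$.
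\end{lemma}
\begin{proof}
If $i$ has no twin, then $\lambda_i\ge2r-h_i>r$, so $T\le\lambda_ir$. Otherwise $h^*\le h_i+\lambda_i$ and $b_i\ge h_ir$, which gives the first claim. The columns of the twins differ by at most $\lambda_i$, so their gap is at most $(\lambda_i+1)r$. The interval of their class thus has length at most $4(\lambda_i+1)r$, and it contains the values of all members of the class.
\end{proof}

\subsubsection{Bounding the loss}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
We make every class Type 2, with $t_1=H$, $t_2=2H$ and $t_3=3H$ relative to its season. This is valid because the season's last agent leaves by step $H+T-2<3H$. The weights are $1$ on $[0,H)$ and $2$ on $[H,2H)$, so we may take $N=4r(1+4)=20r$.

No agent of the season is removed by expiry before the pairing in step $2H-1$. Until then, agents join and leave its classes in man--woman pairs. Hence $x_{K,t}=0$ whenever $\omega_{K,t}>0$.

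At most $4\tau/T$ seasons begin within the horizon, and they contain at most $2n\tau$ agents. Let $\Gamma$ be the sum of $(\lambda_i+1)r$ over these agents, and let $\Phi$ be the sum of $\|F\|_1$ over these seasons. By \eqref{eq:trails} and $r^2\le4T$,
\[
\Gamma=O\big(\sqrt T\,(n\tau+\Phi)\big).
\]
By Lemma~\ref{lem:twin}, $X\le\Gamma$ and the gaps of the matched pairs sum to at most $2\Gamma$. Apply Lemma~\ref{lem:pop} with $\eps=1$. In expectation, and also with probability at least $1-e^{-n\tau/24}$,
\begin{equation}\label{eq:flowloss}
\frac\Lambda T\le2\Gamma+4\sum_tP_t\le14\Gamma+160rn\tau=O\big(\sqrt T\,(n\tau+\Phi)\big).
\end{equation}

It remains to bound $\Phi$. The signs are independent of one another and of the $\phi_i$, so the cross terms in $\E\|F\|_2^2$ vanish. By the Cauchy--Schwarz inequality and \eqref{eq:norms},
\[
\E\|F\|_1\le\sqrt{12r^2\,\E\|F\|_2^2}\le\sqrt{12r^2\cdot2nH(1+\ln(2r))}=O\big(T\sqrt{n\ln T}\big).
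\]
Thus $\E\Phi=O(\tau\sqrt{n\ln T})$. By \eqref{eq:norms} again, changing one agent changes $\Phi$ by at most $6r$. Bounded differences gives
\[
\Pr\Big[\Phi\ge\E\Phi+12\tau\sqrt{n(n+\ln T)}\Big]\le e^{-(n+\ln T)\tau/T}.
\]
Substituting in \eqref{eq:flowloss} and using $D\ge n\tau/2$ proves both bounds on $L$. Finally, $(n+\ln T)/T\le n$, so each of the two failure probabilities is at most $e^{-(n+\ln T)\tau/(24T)}$.
\end{proof}

\section{Open Problems}\label{sec:open}

Two questions concern the information the agents need.
\begin{itemize}
\item Can a rule that uses only values, ages and the date achieve loss $O(T\sqrt T)$ with $n=O(\log T)$? Our bound for the square strategy requires $n=\Omega(\log^2T)$.
\item What arrival rate suffices if the date is unavailable too? Our results do not address the strategies of~\cite{ACT21}, whose imbalances depend on the pairings.
\end{itemize}
The leading constant is also unknown. When $T$ is a large power of $4$, $n/\log^2T$ is large and $\tau\ge6T$, our theorems place it between $1/3$ and $4+o(1)$.

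\appendix

\section{Deferred Proof from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
Condition on $\mathcal F_t$, and pad the smaller side with dummy agents whose scores are all $0$. The pairing is then a uniform permutation $\pi$ of $R_t$ elements, and $G_t=G(\pi)=\sum_ig_{i\pi(i)}$.

Obtain $\pi^{ij}$ from $\pi$ by exchanging the partners of $i$ and $\pi^{-1}(j)$. It is uniform among the permutations sending $i$ to $j$. It contains at most two new pairs, so $G(\pi^{ij})\le G(\pi)+2$. Let $\psi(\theta)=\E e^{\theta G(\pi)}$. Then
\[
\psi'(\theta)=\sum_{i,j}\frac{g_{ij}}{R_t}\,\E e^{\theta G(\pi^{ij})}.
\]
This is at most $\mu_te^{2\theta}\psi(\theta)$ for $\theta\ge0$, and at least $\mu_te^{2\theta}\psi(\theta)$ for $\theta\le0$. In both cases, integrating $\psi'/\psi$ from $0$ to $\theta$ gives $\ln\psi(\theta)\le\mu_t(e^{2\theta}-1)/2$. Applying this bound for $t=\tau-1,\dots,0$ in turn proves the lemma.
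\end{proof}

\section{Deferred Calculation from Section~\ref{sec:upper}}\label{app:calc}

We finish the proof of Theorem~\ref{thm:square}. If $\beta\le\sqrt T/2$, then, as $\beta_0\le1$ and $\sqrt T\ge32$,
\[
\frac{2\beta^2}{\sqrt T}=\frac{2\beta_0^2+2\beta_1(\beta+\beta_0)}{\sqrt T}\le\frac2{\sqrt T}+\frac{17}{16}\beta_1 .
\]
If $\beta>\sqrt T/2$, we use $L\le2T^2\le4\beta T\sqrt T$ in place of \eqref{eq:beta}. In either case,
\[
\frac L{T\sqrt T}\le2+4\beta_0+\frac2{\sqrt T}+\frac{81}{16}\beta_1+2\eps\le4+\frac{66}{\sqrt T}+\frac{10\log_2T}{\sqrt n}+23\eps .
\]
For $n\ge16(\log_2T)^2$ and $\eps=1/10$, the right side is at most $4+2.07+2.5+2.3<11$.

\end{document}
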